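# Downlink Compression Accelerates Top$_K$ Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Top$_K$ sparsification with error feedback shortens the messages that workers send to a server, and it can also be applied to the server's reply. Zou, De Sterck and Liu suggested that this second compression may help convergence, on the evidence of a smaller constant in an upper bound. We prove that it can improve the rate itself.

We work in a high-dimensional limit with many workers, Gaussian gradient noise and error buffers started in equilibrium. The objective depends on finitely many delocalized directions, along which it has condition number $\kappa$. With a constant step size, uplink-only top$_K$ SGD needs $\Omega(\kappa^{2/3})$ rounds for every compression ratio, step size and noise profile. Bidirectional top$_K$ SGD converges to a noise floor in $\tilde O(\kappa^{1/(1+\beta)})$ rounds when the coordinate noise variances follow a power law with exponent $\beta\in(1/2,1]$. For a profile close to Zipf's law and small noise, it reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds. This is the accelerated rate, obtained without a momentum term. The upper bounds cover non-quadratic and heterogeneous losses. Under isotropic noise, by contrast, downlink compression can turn a convergent run into a divergent one.

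## 1 Introduction

Large models are commonly trained by $N$ workers that cooperate through a server to minimize
$$F(w)=\frac1N\sum_{q=1}^N F^q(w),\qquad w\in\mathbb R^d .$$
To save bandwidth, each worker can send only the $K$ largest entries of its update and store the rest in an error buffer [2, 3]. The average of many sparse vectors is dense, so it is natural for the server to compress its reply in the same way [4, 5].

This second compression is usually treated as a cost. Zou, De Sterck and Liu [1] argued that it might be a benefit. They proved bounds of the same order for the two algorithms and found empirically that a trajectory-dependent constant was smaller for the bidirectional one. A comparison of upper bounds cannot show that one method is faster. We ask whether the bidirectional method can beat *every* tuning of the unidirectional method by an unbounded factor.

It can. When gradient noise drives the buffers, a top$_K$ node acts on the underlying gradient as a linear filter, which resembles integration of order one half. Two such filters in series give one full integration, which is the effect of momentum. A spread of noise levels across coordinates supplies the damping needed for stability.

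**Related work.** Standard analyses treat top$_K$ as a contractive compressor. For error-feedback SGD they require a step size $O(K/(dL))$ and give an optimization term of $\tilde O(\kappa d/K)$ rounds [6]. The bound for the bidirectional method EF21-BC is $\tilde O(\kappa d^2/K^2)$ [7]. With an unbiased uplink the two compression costs can be made additive [8]. Accelerated compressed methods use explicit momentum [9, 10], and $\tilde\Theta(\sqrt\kappa\,d/K)$ rounds is optimal against worst-case contractive compressors [10]. Tight worst-case analyses of error feedback likewise show no gain from compression [11]. We know of no published result in which compressing the downlink improves the dependence on $\kappa$. Our assumptions are stronger than those of these works, so their lower bounds do not apply.

Several ideas are borrowed. Linearizing a nonlinear element by dither is classical [12], and a response decaying as the inverse square root of frequency is known for noisy integrate-and-fire neurons [13]. Staleness was interpreted as momentum in [14], and designed power-law memories accelerate SGD on quadratics [15]. High-dimensional limits of summary statistics of SGD are studied in [16]. Our change of measure is the argument of Le Cam's third lemma [17]. Our stability test is of Zames–Falb type [18, 19].

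**Contributions.**

- **A separation in the exponent.** Downlink compression lowers the best attainable time scale from $\kappa^{2/3}$ to $\kappa^{1/2}$. Both exponents are tight.
- **The dependence on the noise.** The improvement holds for every power law with exponent in $(1/2,1]$. For isotropic noise we show that the downlink can cause divergence.
- **An exact limit for the bidirectional method.** It needs neither the gap assumption of [1, 2] nor a bound on the dissimilarity of the local losses.

## 2 The Two Top$_K$ SGD Algorithms

The map $\mathrm{Top}_K$ keeps the $K$ entries of largest magnitude, with ties broken uniformly at random. Fix a step size $\alpha$. In round $t$, worker $q$ computes a stochastic gradient $g_t^q$ at $w_{t-1}$ and sets
$$a_t^q=\epsilon^q_{t-1}+\alpha g_t^q,\qquad \epsilon_t^q=a_t^q-\mathrm{Top}_K(a_t^q).$$
The server receives $\bar a_t=\frac1N\sum_q\mathrm{Top}_K(a^q_t)$. The two update rules are those of [1].

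**Algorithm 1 (unidirectional).** Set $w_t=w_{t-1}-\bar a_t$.

**Algorithm 2 (bidirectional).** Set $a_t^0=\delta_{t-1}+\bar a_t$, then $\delta_t=a^0_t-\mathrm{Top}_K(a^0_t)$ and $w_t=w_{t-1}-\mathrm{Top}_K(a^0_t)$.

We describe both through a scalar chain. For a threshold $\theta>0$ and independent standard normal variables $\xi_t$, let
$$a_t=e_{t-1}+\xi_t,\qquad v_t=a_t\mathbf 1\{|a_t|>\theta\},\qquad e_t=a_t-v_t. \tag{1}$$
Write $\mathbb E_x$ for expectation for the walk $S_t=x+\xi_1+\dots+\xi_t$, and let $\tau=\min\{t\ge0:|S_t|>\theta\}$. The chain regenerates whenever it sends. Its sending rate and stationary law are therefore
$$\gamma_\theta=1/\mathbb E_0\tau,\qquad \pi_\theta(\cdot)=\gamma_\theta\,\mathbb E_0\sum_{0\le t<\tau}\mathbf 1\{S_t\in\cdot\}.$$
The rate $\gamma_\theta$ is continuous and decreases strictly from $1$ to $0$. For the stationary chain, define the response kernel and its transfer function by
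$$h^\theta_k=\mathbb E[v_{t+k}\,\xi_t],\qquad H_\theta(\zeta)=\sum_{k\ge0}h_k^\theta\zeta^k.$$
Note that $h_k^\theta=0$ for $k<0$.

## 3 Convergence Analysis

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $\beta$ allows dependence on $\beta$.

### 3.1 Assumptions

We let $d\to\infty$. The number of workers $N=N(d)$ is arbitrary for Algorithm 1 and tends to infinity, at any rate, for Algorithm 2. The step size, the horizon and the other limiting parameters below are fixed.

**Assumption 3.1 (Gaussian noise).** We have $g_t^q=\nabla F^q(w_{t-1})+\sigma\sqrt N\,B\xi^q_t$, where $\sigma>0$ and the $\xi_t^q\sim\mathcal N(0,I_d)$ are independent. The coordinates are partitioned into levels $\mathcal I_0,\dots,\mathcal I_{\bar\ell}$ with $|\mathcal I_\ell|/d\to\nu_\ell>0$. The matrix $B$ is diagonal, with entry $b_\ell>0$ on level $\ell$.

We call $(\nu_\ell,b_\ell)_\ell$ the *noise profile* and put $\bar\sigma^2=\sigma^2\sum_\ell\nu_\ell b_\ell^2$. *Isotropic* noise has a single level, with $b_0=1$. The factor $\sqrt N$ corresponds to dividing a fixed batch among the workers. The noise may also be injected deliberately.

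**Assumption 3.2 (Delocalized objective).** The workers form $n$ equal groups. In group $i$, $F^q(w)=f^i(U^\top w)$ for a fixed $C^1$ function $f^i:\mathbb R^r\to\mathbb R$. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and its rows satisfy
$$\max_j\|U_j\|\to0,\qquad \sum_{j\in \mathcal I_\ell}U_jU_j^\top\to\nu_\ell I_r.$$
The starting point is $w_0=Ux_0$. We write $f=\frac1n\sum_if^i$.

A uniformly random $U$ satisfies these conditions. The algorithms do not use $U$.

**Assumption 3.3 (Equilibrium buffers).** We have $K/d\to\gamma\in(0,1)$. Let $\theta$ be the unique solution of $\sum_\ell\nu_\ell\gamma_{\theta_\ell}=\gamma$, where $\theta_\ell=\theta/b_\ell$. All initial buffer entries are independent. For $j\in \mathcal I_\ell$, both $\epsilon^q_{0,j}/(\alpha\sigma\sqrt N b_\ell)$ and $\delta_{0,j}/(\alpha\sigma b_\ell)$ have law $\pi_{\theta_\ell}$.

This is our only change to the algorithms of [1], whose buffers start at zero. It requires no communication.

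**Assumption 3.4 (Conditioning).** The average $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and $\kappa=L/\mu\ge2$.

### 3.2 Convergence Bounds

We first identify the limiting dynamics.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, for each $T$ the sequence $(U^\top w_t)_{t\le T}$ converges in law to the solution of*
$$x_t=x_{t-1}-\alpha\sum_{k=0}^{t-1}h_k\nabla f(x_{t-1-k})-\alpha\bar\sigma\chi_t, \tag{2}$$
*where the $\chi_t\sim\mathcal N(0,I_r)$ are independent. The transfer function $H(\zeta)=\sum_kh_k\zeta^k$ is*
$$H=\sum_\ell\nu_\ell H_{\theta_\ell}\quad\text{for Algorithm 1},\qquad H=\sum_\ell\nu_\ell H_{\theta_\ell}^2\quad\text{for Algorithm 2}.$$

Uncompressed SGD is (2) with $H=1$. We say that a tuning $(\alpha,\gamma)$ *has time scale* $\mathcal T$ if, for all admissible losses, all $\sigma>0$ and all $T$,
$$\mathbb E\|x_T-x^*\|^2\le C\,\mathcal T^6\Big(e^{-cT/\mathcal T}\|x_0-x^*\|^2+\frac{r\bar\sigma^2}{\mu^2}\Big). \tag{3}$$
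We say that a method *needs* $\mathcal T$ rounds if, for every tuning, every $\sigma>0$ and every $T\le\mathcal T$, some scalar quadratic $f(x)=\lambda x^2/2$ with $\lambda\in[\mu,L]$ has $|\mathbb Ex_T|\ge|x_0|/2$.

The following is our main result.

**Theorem 3.2.** *Let Assumptions 3.1–3.4 hold.*

*(a) Uncompressed SGD needs $c\kappa$ rounds. For every noise profile, Algorithm 1 needs $c\kappa^{2/3}$ rounds. For isotropic noise it has a tuning with time scale $C\kappa^{2/3}$.*

*(b) Let $b_\ell=2^\ell$ and $\nu_\ell\propto4^{-\beta\ell}$, with $\beta\in(1/2,1]$ and $4^{\bar\ell}\ge C_\beta\kappa$. Algorithm 2 has a tuning with time scale*
$$C_\beta\,\kappa^{1/(1+\beta)}\quad\text{if }\beta<1,\qquad C\sqrt\kappa\,\log^3\kappa\quad\text{if }\beta=1.$$
*For $\beta<1$, among tunings with $\theta\le2^{\bar\ell}$, it needs $c_\beta\kappa^{1/(1+\beta)}$ rounds.*

*(c) Let $b_\ell=2^\ell$ and $\nu_\ell\propto4^{-\ell}(0.9^\ell+0.9^{\bar\ell-\ell})$, for a suitable $\bar\ell$ with $4^{\bar\ell}\asymp\sqrt\kappa$. Algorithm 2 has time scale $C\sqrt\kappa$, with $\gamma\asymp\kappa^{-1/2}$ and $\alpha\asymp(\mu L)^{-1/2}$. For every noise profile, Algorithm 2 needs $c\sqrt\kappa$ rounds.*

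**Remark.** The two theorems give a separation in finite dimension. Take the profile in (c), $\varepsilon\in(0,1/2)$, $x_0\ne x^*$ and $T=\lceil C\sqrt\kappa\log(\kappa/\varepsilon)\rceil$. For small enough $\sigma$ and then all large $d$, Algorithm 2 satisfies
$$\|U^\top w_T-x^*\|\le\varepsilon\|x_0-x^*\|$$
with probability at least $0.99$. For fixed $\varepsilon$ and large $\kappa$, we have $T\le c\kappa^{2/3}$. Every tuning of Algorithm 1 then misses this target on some quadratic with limiting probability at least $1/2$, because its $x_T$ is Gaussian.

### 3.3 Proofs

We derive the limit first and then estimate the scalar kernel. The lower and upper bounds both follow from that estimate.

#### The limiting dynamics

*Proof of Theorem 3.1.* The stationary outputs $v_t$ of (1) are centered by symmetry. They have variance one, because $a_t^2=e_t^2+v_t^2$ and $\mathbb Ea_t^2=\mathbb Ee_{t-1}^2+1$. They are uncorrelated, because $v_k\ne0$ forces $e_k=0$, after which every output has conditional mean zero.

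Divide the worker variables by $\alpha\sigma\sqrt N$ and the server variables by $\alpha\sigma$. Worker $q$ then has input
$$B\xi_t^q+\frac{\nabla F^q(w_{t-1})}{\sigma\sqrt N}$$
and an output that we call $v_t^q$. The server has input $y_t=N^{-1/2}\sum_qv_t^q$ and output $m_t$, and $w_t=w_{t-1}-\alpha\sigma m_t$. In Algorithm 1, $m_t=y_t$.

Let $\mathbb Q$ be the law under which the worker inputs are just $B\xi^q_t$. Steps 1 and 2 take place under $\mathbb Q$.

*Step 1: replacing top$_K$ by a threshold.* Use hats for the system that has the same noise and initial buffers but sends the entries of magnitude above $\theta$. Its coordinates are independent, with fourth moments bounded uniformly in $d$ and $N$.

On level $\ell$, each worker coordinate divided by $b_\ell$ is the stationary chain (1) with threshold $\theta_\ell$. As $N\to\infty$, the central limit theorem and the first paragraph show that $(\hat y_{t,j}/b_\ell)_{t\le T}$ tends to independent standard normals. The threshold recursion is continuous almost surely under this limit. Thus the rescaled server coordinate in Algorithm 2 tends in law to the same stationary chain.

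Let $a_t$ be the vector compressed at any one node, and suppose $d^{-1}\mathbb E\|a_t-\hat a_t\|^2\to0$. By the law of large numbers, the empirical distribution of the $|\hat a_{t,j}|$ converges in probability, and that of the $|a_{t,j}|$ has the same limit. This limit has a positive density on $(0,\infty)$ and mass $\gamma$ above $\theta$. Hence the $K$-th largest $|a_{t,j}|$ tends to $\theta$ in probability, and the two selection rules disagree on a vanishing fraction of coordinates.

The two outputs differ in coordinate $j$ by at most
$$|a_{t,j}-\hat a_{t,j}|+|\hat a_{t,j}|\,\mathbf 1\{\text{the rules disagree at }j\}.$$
By the fourth-moment bound, the outputs and the new buffers differ by $o(d)$ in expected squared norm. Induction on $t$ gives this conclusion at every worker.

The differences $v^q_t-\hat v^q_t$ are centered, independent and identically distributed over $q$. Therefore
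$$\mathbb E\|y_t-\hat y_t\|^2=\mathbb E\|v^1_t-\hat v^1_t\|^2=o(d).$$
The same induction at the server gives $\mathbb E\|m_t-\hat m_t\|^2=o(d)$.

The law of $m_t-\hat m_t$ is invariant under a sign change of any coordinate and under permutations within a level. Its entries are therefore uncorrelated, with variances tending to zero uniformly. Since $\sum_j\|U_j\|^2=r$, we get $\mathbb E\|U^\top(m_t-\hat m_t)\|^2\to0$.

*Step 2: a Gaussian limit.* Put
$$Y_t=U^\top m_t,\qquad X_t^i=N^{-1/2}\sum_{q\in\text{group }i}U^\top B^{-1}\xi^q_t,\qquad \iota=\sum_\ell\nu_\ell b_\ell^{-2}.$$
By Step 1 we may replace $m_t$ by $\hat m_t$. Since $\sum_j\|U_j\|^4\to0$, Lyapunov's theorem shows that $(X,Y)$ has a centered Gaussian limit. In this limit the $X^i_t$ are independent with covariance $(\iota/n)I_r$, the $Y_t$ are independent with covariance $(\bar\sigma/\sigma)^2I_r$, and
$$\operatorname{Cov}(Y_t,X^i_k)=\frac{h_{t-k}}n\,I_r. \tag{4}$$

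For Algorithm 1, (4) follows from the definition of $h^\theta$. For Algorithm 2, fix a coordinate on level $\ell$ and let $\bar\xi_k=N^{-1/2}\sum_q\xi_k^q$. In the Gaussian limit over workers,
$$\mathbb E[\bar\xi_k\mid\hat y]=\sum_{k'}h^{\theta_\ell}_{k'-k}\,\hat y_{k'}/b_\ell .$$
The server's output is a function of $\hat y$ and its independent initial buffer. Hence
$$\mathbb E[\hat m_t\bar\xi_k]/b_\ell\to\sum_{k'}h^{\theta_\ell}_{t-k'}h^{\theta_\ell}_{k'-k}.$$
This is the coefficient of $\zeta^{t-k}$ in $H_{\theta_\ell}^2$. The groups contribute equally, which proves (4).

*Step 3: restoring the gradients.* Write $x_t=x_0-\alpha\sigma\sum_{k\le t}Y_k$. The density of the true law with respect to $\mathbb Q$ is
$$\Lambda_d=\exp\sum_{t,i}\Big(\frac{\langle\nabla f^i(x_{t-1}),X_t^i\rangle}{\sigma}-\frac{\|B^{-1}U\nabla f^i(x_{t-1})\|^2}{2n\sigma^2}\Big).$$
Since $U^\top B^{-2}U\to\iota I_r$, it converges in law jointly with $(X,Y)$ to a limit $\Lambda$. By (4), in the limit,
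$$Y_t=\iota^{-1}\sum_{k\le t}\sum_ih_{t-k}X^i_k+Y^\perp_t,$$
where $Y^\perp$ is independent of $X$.

Condition on $Y^\perp$. Then $x_{t-1}$ depends only on the $X^i_k$ with $k<t$, so $\Lambda$ is a product of successive Gaussian likelihood ratios. In particular $\mathbb E\Lambda=1$. Under the law tilted by $\Lambda$, the variables
$$X_t^i-\frac{\iota}{n\sigma}\nabla f^i(x_{t-1}),$$
together with $Y^\perp$, have the original law of $(X,Y^\perp)$. Substituting into the formula for $Y_t$ gives (2).

Finally, $\Lambda_d\ge0$ and $\mathbb E\Lambda_d=\mathbb E\Lambda=1$, so the $\Lambda_d$ are uniformly integrable. The true laws therefore converge to the tilted law. ∎

#### The response of one compressor

Define
$$G(z)=\frac{\tanh\sqrt{z/2}}{\sqrt{z/2}}=\sum_{k=1,3,5,\dots}\frac{8}{\pi^2k^2+2z}.$$
On $\operatorname{Re}z\ge-1$ there are no poles, and the hyperbolic tangent tends to one exponentially in $|z|^{1/2}$. On this half-plane we therefore have
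$$|G(z)|\le C(1+|z|)^{-1/2},\qquad |(G^2)'(z)|\le C(1+|z|)^{-2}. \tag{5}$$

**Lemma 3.3.** *Let $\bar\theta=\max(\theta,1)$. There is an absolute constant $c_0\in(0,1/2]$ for which the following hold.*

*(i) We have $h_k^\theta\ge0$, $H_\theta(1)=1$ and $h^\theta_0\ge c/\bar\theta$. Also $|H_\theta(\zeta)|\le C$ for $|\zeta|\le e^{c_0/\bar\theta^2}$.*

*(ii) If $\theta\ge1$, $-c_0/\theta^2\le\operatorname{Re}s\le1$ and $|\operatorname{Im}s|\le\pi$, then*
$$|H_\theta(e^{-s})-G(\theta^2s)|\le C/\theta.$$

*(iii) For $t\ge1$, we have $\sum_{k<t}h_k^\theta\le C\min(1,\sqrt t/\theta)\le C\sqrt t\,h_0^\theta$.*

*Proof.* Start the walk in $[-\theta,\theta]$, and let $\mathcal O=|S_\tau|-\theta$ be its overshoot. Given $\tau$, the preceding path and the side of exit, $|\xi_\tau|$ is a standard normal conditioned to exceed a nonnegative level. Thus
$$\mathbb P(\mathcal O>y\mid\tau)\le e^{-y^2/2},\qquad \mathbb E|\xi_\tau|\ge\sqrt{2/\pi}.$$
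Wald's identity gives $\mathbb E_x\tau=\mathbb E_x(\theta+\mathcal O)^2-x^2\le C\bar\theta^2$. Markov's inequality on successive time blocks then gives $\mathbb E_xe^{c_0\tau/\bar\theta^2}\le C$. We also obtain $\gamma_\theta\asymp\bar\theta^{-2}$, and $\gamma_\theta\theta^2=1+O(1/\theta)$ for $\theta\ge1$.

Let $\varphi$ be the standard normal density, and let $p=\pi_\theta*\varphi$ be the density of $a_t$. Outputs after the first reset have conditional mean zero. Since $x\varphi(x)=-\varphi'(x)$, it follows that
$$H_\theta(\zeta)=\mathbb E[\xi_t\psi(a_t)]=-\int p'\psi,\qquad \psi(x)=\mathbb E_x[\zeta^\tau S_\tau]. \tag{6}$$
For $|\zeta|\le e^{c_0/\bar\theta^2}$, the series converge absolutely and $|\psi(x)|\le C(\bar\theta+|x|)$.

*Part (ii).* Put $\Upsilon(y)=\mathbb E|y+\xi|-|y|$. This function has Gaussian tails, and $\Upsilon''/2$ equals $\varphi$ minus a unit mass at zero. Apply optional stopping to the martingale
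$$|S_t-x|-\sum_{k<t}\Upsilon(S_k-x).$$
The symmetry of $S_\tau$ gives
$$(\pi_\theta*\Upsilon)(x)=\gamma_\theta\,\mathbb E_0(\theta+\mathcal O-|x|)_+ .$$
The quotient of the Fourier transforms of $\varphi$ and $\Upsilon$ is $(\omega^2/2)/(e^{\omega^2/2}-1)$. Hence $\varphi=V*\Upsilon$ for a fixed Schwartz function $V$ with integral one.

Write $\mathsf s_b(x)=\operatorname{sign}(x)\mathbf 1\{|x|\le b\}$. We have shown that
$$-p'=\gamma_\theta\,\mathbb E_0[V*\mathsf s_{\theta+\mathcal O}].$$
The function $\mathsf s_{\theta+\mathcal O}(\cdot-y)-\mathsf s_\theta$ is bounded by $2$ in absolute value. It vanishes outside a set of measure at most $3|y|+2\mathcal O$ contained in $\{|x|\le\theta+\mathcal O+|y|\}$. Integrating against $|V(y)|$ gives
$$\int|p'/\gamma_\theta+\mathsf s_\theta|\,(\theta+|x|)\,dx\le C\theta.$$
Since $\psi$ is odd, (6) becomes
$$H_\theta(\zeta)=2\gamma_\theta\int_0^\theta\psi+O(1/\theta). \tag{7}$$

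Let $\zeta=e^{-s}$ and $\lambda^2=2s$. By continuity we may assume $s\ne0$. Define
$$\psi_0(x)=\theta\,\frac{\sinh\lambda x}{\sinh\lambda\theta},\qquad D=\psi-\psi_0,\qquad M=1+\theta|\lambda|.$$
Since $\operatorname{Re}(\lambda^2\theta^2)\ge-1$, we have $|\lambda\theta\coth\lambda\theta|\le CM$. For $y>0$,
$$D(\theta+y)=y-\theta(\cosh\lambda y-1)-\theta\coth(\lambda\theta)\sinh\lambda y,$$
so $|D(\pm(\theta+y))|\le CMe^{Cy}$.

On $[-\theta,\theta]$ we have $\varphi*D=e^sD$, and optional stopping gives $D(x)=\mathbb E_x[\zeta^\tau D(S_\tau)]$. Hence both $|D|$ and $|\Upsilon*D|$ are at most $CM$ on that interval.

We claim that $\int_0^\theta D=O(\theta)$. This is immediate if $\theta|\lambda|\le4$. Otherwise choose a smooth cutoff $0\le u\le1$, supported in $[0,\theta]$ and equal to one on $[1/|\lambda|,\theta-1/|\lambda|]$, with $\|u''\|_1\le C|\lambda|$. Then $\int_0^\theta(1-u)D=O(M/|\lambda|)$, and
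$$(e^s-1)\int uD=\int u\,(\varphi*D-D)=\frac12\int u''\,(\Upsilon*D)=O(M|\lambda|).$$
Since $|e^s-1|\ge c|\lambda|^2$ and $M/|\lambda|\le2\theta$, the claim follows. Finally, $2\int_0^\theta\psi_0=\theta^2G(\theta^2s)$, so (7) proves (ii).

*Part (i).* We have $p=\gamma_\theta\sum_{t\ge1}p_t$, where $p_1=\varphi$ and $p_{t+1}=\varphi*(p_t\mathbf 1_{[-\theta,\theta]})$. Both operations preserve nonnegative even unimodal functions, so $p'\le0$ on $(0,\infty)$.

The function $x\mapsto\mathbb E_x[S_\tau;\tau=k]$ is odd. It is nonnegative for $x>0$ by induction on $k$, because $\varphi(x-y)\ge\varphi(x+y)$ for $x,y>0$. Thus (6) gives $h_k^\theta\ge0$. At $\zeta=1$ we have $\psi(x)=x$, so $H_\theta(1)=1$.

The bound on $|H_\theta|$ follows from (6) if $\theta\le1$. Otherwise it follows from (ii) and the nonnegativity of the coefficients.

A nonzero $v_t$ has the sign of $\xi_t$. Hence $h^\theta_0=\gamma_\theta\mathbb E_0|S_\tau\xi_\tau|\ge c/\theta$ for $\theta\ge1$, and $h_0^\theta\ge2\,\mathbb P(|\xi|>2)$ for $\theta\le1$.

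*Part (iii).* The sum is at most one. For $\theta\ge1$ it is also at most $eH_\theta(e^{-1/t})\le C\sqrt t/\theta$, by (ii) and (5). The last inequality follows from (i). ∎

#### Lower bounds

The immediate response $h_0$ limits the step size, while the accumulated response limits progress in flat directions.

**Lemma 3.4.** *Suppose $h_k\ge0$ and $\sum_{k<t}h_k\le Dh_0t^p$ for all $t\ge1$, where $p\ge0$. If $T\ge1$ and $T^{1+p}\le(\kappa-1)/(8D)$, then for every $\alpha$ some quadratic with curvature in $[\mu,L]$ has $|\mathbb Ex_T|\ge|x_0|/2$.*

*Proof.* For $f(x)=\lambda x^2/2$, equation (2) gives $\mathbb Ex_t=P_t(\lambda)x_0$. Here $P_t$ is a polynomial of degree at most $t$ whose coefficient of $\lambda^t$ is $(-\alpha h_0)^t$.

If $\alpha h_0(L-\mu)\ge4$, Chebyshev's extremal theorem gives
$$\max_{[\mu,L]}|P_T|\ge2\big(\alpha h_0(L-\mu)/4\big)^T\ge2.$$

Otherwise $\alpha\mu h_0<4/(\kappa-1)$. As long as the earlier values lie in $[0,1]$, each of the first $T$ steps decreases $P_t(\mu)$ by an amount between $0$ and $\alpha\mu Dh_0T^p\le1/(2T)$. By induction, $P_T(\mu)\ge1/2$. ∎

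#### Upper bounds

The next lemma turns an inequality on a circle into convergence for every $f$ satisfying Assumption 3.4.

**Lemma 3.5.** *Let $a=\alpha\mu$ and $R^2=1+\rho$, with $0<\rho\le a$ and $\sum_k|h_k|R^k<\infty$. Put $W(\zeta)=1/(1+a-\zeta)$. Suppose that on $|\zeta|=R$,*
$$\Xi(\zeta):=\operatorname{Re}\big[(1+\rho W)\zeta H\big]+\frac{|1-\zeta|^2}{2\alpha L}-\frac{\rho a}{2}|W|^2\ge\Xi_0>0.$$
*With $\eta_0=x_0-x^*$ and $\eta_t=-\alpha\bar\sigma\chi_t$ for $t\ge1$, the solution of (2) satisfies*
$$\|x_T-x^*\|^2\le\frac{9}{a^2\Xi_0^2}\sum_{t=0}^TR^{2(t-T)}\|\eta_t\|^2.$$

*Proof.* Assume $x^*=0$ and $f(0)=0$, and set all sequences to zero at negative times. Write $f_t=f(x_t)$, $g_t=\nabla f(x_t)$ and $\Delta_t=x_t-x_{t-1}$. Identify a power series with the causal convolution it defines. Then (2) reads $\Delta=-\alpha\zeta Hg+\eta$.

Let $\langle u,v\rangle_R=\sum_{t=0}^TR^{2t}\langle u_t,v_t\rangle$ and $\hat g(\zeta)=\sum_{t=0}^Tg_t\zeta^t$. Write $\oint$ for the mean over $|\zeta|=R$. For a real causal filter $M$ whose series converges absolutely on this circle, Parseval's identity gives
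$$\langle g,Mg\rangle_R=\oint\operatorname{Re}M\,\|\hat g\|^2,\qquad |\langle g,Mu\rangle_R|\le\Big(\oint|M|^2\|\hat g\|^2\Big)^{1/2}\|u\|_R.$$

Smoothness and convexity give [20, Theorem 2.1.5]
$$f_t-f_{t-1}+\frac{\|g_t-g_{t-1}\|^2}{2L}\le\langle g_t,\Delta_t\rangle,\qquad f_T\ge\frac{\|g_T\|^2}{2L}.$$
Sum the first inequality with weights $R^{2t}$, and apply the second to the boundary term $R^{2T+2}f_T$. This gives
$$\frac1{2L}\oint|1-\zeta|^2\|\hat g\|^2\le\langle g,\Delta\rangle_R+\rho\sum_{t=0}^TR^{2t}f_t.$$

Strong convexity gives $f_t\le\langle g_t,x_t\rangle-\frac\mu2\|x_t\|^2$. Insert the identity $x=W\Delta+aWx$ into the inner product and use Young's inequality:
$$\sum_{t=0}^TR^{2t}f_t\le\langle g,W\Delta\rangle_R+\frac{a^2}{2\mu}\oint|W|^2\|\hat g\|^2.$$

Combine the last two displays and substitute for $\Delta$. Since $|W|\le2/a$, we get
$$\alpha\Xi_0\|g\|_R^2\le\langle g,(1+\rho W)\eta\rangle_R\le3\|g\|_R\|\eta\|_R.$$
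The result follows from $\mu R^T\|x_T\|\le\|g\|_R$. ∎

For all upper bounds we take $\theta\ge1$ and
$$a=\theta^{-2},\qquad \alpha=a/\mu,\qquad R=e^{c_*a},$$
where $c_*\le c_0$ is a small absolute constant. The constants $C$ multiplying $c_*$ below do not depend on it. If $\Xi_0\ge c\theta^{-4}$, then taking expectations in Lemma 3.5 gives (3) with $\mathcal T=\theta^2$.

Write $\zeta=e^{-s}$ with $s=-c_*a+\mathrm i\omega$. By conjugation it suffices to consider $\omega\in[0,\pi]$. Put $\varpi=\max(\omega,a)$. Then $|W|\le2/\varpi$ and $c\omega\le|1-\zeta|\le C\varpi$, so
$$\Xi\ge\operatorname{Re}(\zeta H)+\frac{c\,\theta^2\omega^2}{\kappa}-Cc_*\Big(\frac a\varpi|H|+\frac{a^2}{\varpi^2}\Big). \tag{8}$$
For $1\le\theta_\ell\le\theta$, Lemma 3.3 and (5) also give
$$|G(\theta_\ell^2s)|+|H_{\theta_\ell}(\zeta)|\le C\min\Big(1,\frac1{\theta_\ell\sqrt\varpi}\Big). \tag{9}$$

The real part of $G^2$ changes sign on the imaginary axis. The next lemma shows that averaging over noise levels removes this obstruction.

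**Lemma 3.6.** *Consider Algorithm 2 with $b_\ell=2^\ell$ and $9/40\le\nu_{\ell+1}/\nu_\ell\le4^{-\beta}$, where $\beta>1/2$. Let $\theta=2^J$ for an integer $0\le J\le\bar\ell$, and put*
$$A=\sum_{\ell\le J}4^{\ell-J}\frac{\nu_\ell}{\nu_J},\qquad \omega_0=(c/A)^{2/(2\beta-1)}.$$
*If*
$$\theta^2\ge\max\{\omega_0^{-1},\,C\kappa\nu_JA\,\omega_0^{-5/2}\}, \tag{10}$$
*then $\Xi\ge c\nu_J\ge c\theta^{-4}$. Moreover $\gamma\asymp A\nu_J$.*

*Proof.* The estimate of $\gamma$ follows from $\gamma_{\theta_\ell}\asymp\min(1,\theta_\ell^{-2})$ and $\sum_{\ell>J}\nu_\ell\le\nu_J$.

Choose $k\in\{0,\dots,J\}$ with $\theta_k\sqrt\varpi\in[1,2)$. This is possible because $\theta\sqrt\varpi\ge1$ and $\sqrt\varpi<2$. The hypothesis on the weights gives
$$\sum_{\ell\ge k}\nu_\ell\le2\nu_k,\qquad \nu_{k-l}\le(40/9)^l\nu_k,\qquad \nu_k\ge\tfrac12\,16^{-k},\qquad \nu_k\ge\nu_J\varpi^{-\beta}. \tag{11}$$

*Step 1: positivity on the imaginary axis.* We show that
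$$\sum_{\ell\le J}\nu_\ell\operatorname{Re}\big[G(\mathrm i\theta_\ell^2\omega)^2\big]\ge c\nu_k. \tag{12}$$
The identity
$$\tanh\frac{(1+\mathrm i)u}2=\frac{\sinh u+\mathrm i\sin u}{\cosh u+\cos u} \tag{13}$$
gives
$$\operatorname{Re}\big[G(\mathrm iu^2)^2\big]=\frac{4\Psi(u)}{u^2},\qquad \Psi(u)=\frac{\sinh u\,\sin u}{(\cosh u+\cos u)^2}.$$
We use three bounds on $\Psi$.

- On $[0,\pi]$, $\Psi\ge0$.
- On $[1,2]$, $\Psi\ge0.2$. Indeed, $\sin u\ge0.84$ there, and both $\sinh u$ and $\cosh u+\cos u$ increase. Splitting the interval at $1.2$, $1.5$ and $1.8$ gives $\sinh u/(\cosh u+\cos u)^2\ge0.24$.
- For $u\ge\pi$, $|\Psi(u)|\le2e^{-u}(1+e^{-u})(1-e^{-u})^{-3}\le2.4e^{-u}$.

Put $u_\ell=\theta_\ell\sqrt\omega$. If $\omega<a$, then $k=0$ and every $u_\ell\le1$. The function $4\Psi(u)/u^2$ extends to a positive continuous function on $[0,1]$, so (12) holds.

If $\omega\ge a$, then $u_k\in[1,2)$. Only the levels $k-l$ with $l\ge1$ can contribute negatively, and $u_{k-l}=2^lu_k$. By (11), the sum in (12) is at least
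$$\frac{4\nu_k}{u_k^2}\Big(0.2-2.4\sum_{l\ge1}(10/9)^le^{-\max(\pi,2^l)}\Big).$$
The subtracted quantity is less than $0.18$, which proves (12).

*Step 2: the approximation errors.* By (5) and (11), replacing $\mathrm i\omega$ by $s$ changes the sum in (12) by at most
$$Cc_*\sum_{\ell\le J}\frac{\nu_\ell}{(1+\theta_\ell^2\omega)^2}\le Cc_*\nu_k\Big(2+\sum_{l\ge1}(40/144)^l\Big)\le Cc_*\nu_k.$$
For $\ell\le J$, Lemma 3.3(ii) and (9) give
$$|\zeta H_{\theta_\ell}^2-G(\theta_\ell^2s)^2|\le\frac C{\theta_\ell^2\sqrt\varpi}.$$
With weights $\nu_\ell$, these errors sum to at most $CA\nu_J/\sqrt\varpi$. The levels above $J$ contribute at most $C\nu_J$, by Lemma 3.3(i).

Next, (9) and (11) give $|H|\le C2^k\nu_k$, while $a/\varpi\le4^{-k}$. The last term of (8) is therefore at most $Cc_*\nu_k$ in magnitude. Fixing $c_*$ small enough, we obtain
$$\Xi\ge c\nu_k-\frac{CA\nu_J}{\sqrt\varpi}+\frac{c\,\theta^2\omega^2}\kappa .$$

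*Step 3: absorbing the error.* If $\varpi\le\omega_0$, the last inequality in (11) shows that the negative term is at most half the first term. If $\varpi>\omega_0$, then (10) gives $\omega=\varpi$ and shows that the third term absorbs the negative term. In both cases $\Xi\ge c\nu_k\ge c\nu_J$, and $\nu_J\ge\frac12\theta^{-4}$. ∎

We can now prove the main theorem.

*Proof of Theorem 3.2.* We begin with the lower bounds. Lemma 3.4 applies to uncompressed SGD with $p=0$. Averaging Lemma 3.3(iii) over levels shows that it applies to Algorithm 1 with $p=1/2$. For Algorithm 2 it applies with $p=1$, because
$$\sum_{k<t}(h^\theta*h^\theta)_k\le\Big(\sum_{k<t}h^\theta_k\Big)^2\le Ct\,(h_0^\theta)^2.$$
In these three cases $D$ is an absolute constant.

For the profile in (b), with $\beta<1$ and $1\le\theta\le2^{\bar\ell}$, we have $h_0\ge c_\beta\theta^{-2\beta}$ and
$$\sum_{k<t}h_k\le C\sum_\ell\nu_\ell\min(1,4^\ell t/\theta^2)\le C_\beta(t/\theta^2)^\beta.$$
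For $\theta<1$ we have $h_0\ge c$, and the sum is at most one. Lemma 3.4 therefore applies with $p=\beta$.

For the upper bound in (a), take $H=H_\theta$. The partial fraction expansion of $G$ gives $\operatorname{Re}G(z)\ge c(1+|z|)^{-1/2}$ for $-1\le\operatorname{Re}z\le0$. Lemma 3.3(ii), (8) and (9) then give, for small $c_*$,
$$\Xi\ge\frac c{\theta\sqrt\varpi}-\frac C\theta+\frac{c\,\theta^2\omega^2}\kappa .$$
When $\varpi$ is below a small constant, half the first term absorbs the second. Otherwise the third term does, provided $\theta^3\ge C\kappa$. Thus $\Xi\ge c/\theta$, and we may take $\theta^2\asymp\kappa^{2/3}$.

For the upper bounds in (b) and (c), it remains to check (10).

- In (b) with $\beta<1$, we have $A\le C_\beta$ and $\nu_J\le\theta^{-2\beta}$. So (10) holds once $\theta^{2+2\beta}\ge C_\beta\kappa$.
- In (b) with $\beta=1$, we have $A=J+1$ and $\nu_J\le\theta^{-2}$. So (10) holds for some $\theta^2=4^J\asymp\sqrt\kappa\log^3\kappa$.
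- In (c), take $J=\bar\ell$. The weight ratios lie in $[9/40,5/18]$, so Lemma 3.6 applies with $\beta=3/4$. Also $A\le20$ and $\nu_J\asymp\theta^{-2}$. So (10) holds once $\theta^4\ge C\kappa$. For the least such $J$, we get $\gamma\asymp\kappa^{-1/2}$ and $\alpha=1/(\mu\theta^2)\asymp(\mu L)^{-1/2}$.

In (b), the hypothesis on $\bar\ell$ ensures $J\le\bar\ell$. ∎

## 4 Discussion

### 4.1 Step Sizes

The tuning in Theorem 3.2(c) has $\alpha\asymp d/(KL)$. This exceeds the stability limit of uncompressed SGD by a factor of order $d/K$, whereas contractive analyses reduce the step by that factor.

The tuned learning rates reported in [1, Table 2] point in the same direction. With 100 workers they are as follows.

| Task | SGD | Unidirectional | Bidirectional |
|---|---|---|---|
| Fashion-MNIST, MLP | 0.08 | 0.22 | 0.22 |
| Fashion-MNIST, CNN | 0.08 | 0.14 | 0.20 |
| MNIST, MLP | 0.10 | 0.17 | 0.24 |
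| MNIST, CNN | 0.07 | 0.09 | 0.16 |

The agreement is only qualitative. These networks need not satisfy our assumptions, and [1] reports similar numbers of epochs for the two compressed methods. We ran no new experiments.

### 4.2 Communication

In Theorem 3.2(c), each message has $K\asymp d/\sqrt\kappa$ entries. For small noise, each link therefore carries $O(d\log(\kappa/\varepsilon))$ entries during the whole run. Algorithm 1 needs $\Omega(\kappa^{2/3})$ rounds just to halve the error, and each of its broadcasts has up to $\min(NK,d)$ entries. We do not claim that Algorithm 2 is optimal among protocols designed for low-rank objectives.

## 5 Conclusion

Compressing the downlink can make top$_K$ SGD faster by a power of the condition number. In our model the best time scales are $\kappa$ without compression, $\kappa^{2/3}$ with uplink compression and $\sqrt\kappa$ with compression on both links. This proves a strong form of the effect suggested in [1]. The appendix shows that the gain depends on the noise, so the recommendation in [1] to always compress both links needs qualification.

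The results concern constant step sizes and give no explicit bound on the required $d$ or $N$. The noise floor in (3) is not optimized. Zero initial buffers, non-Gaussian noise and full-rank objectives remain open.

## References

[1] W. Zou, H. De Sterck, J. Liu. Downlink compression improves Top$_K$ sparsification. arXiv:2209.15203, 2022.

[2] D. Alistarh, T. Hoefler, M. Johansson, S. Khirirat, N. Konstantinov, C. Renggli. The convergence of sparsified gradient methods. NeurIPS, 2018.

[3] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[4] F. Sattler, S. Wiedemann, K.-R. Müller, W. Samek. Robust and communication-efficient federated learning from non-i.i.d. data. IEEE Trans. Neural Netw. Learn. Syst., 2020.

[5] H. Tang et al. DoubleSqueeze: parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.

[6] S. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.

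[7] I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, P. Richtárik. EF21 with bells & whistles: six algorithmic extensions of modern error feedback. JMLR, 2025.

[8] K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends. ICML, 2023.

[9] A. Tyurin, P. Richtárik. 2Direction: theoretically faster distributed training with bidirectional communication compression. arXiv:2305.12379, 2023.

[10] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

[11] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[12] G. Zames, N. Shneydor. Dither in nonlinear systems. IEEE Trans. Automat. Control, 1976.

[13] N. Brunel, F. Chance, N. Fourcaud, L. Abbott. Effects of synaptic noise and filtering on the frequency response of spiking neurons. Phys. Rev. Lett., 2001.

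[14] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. Allerton, 2016.

[15] D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

[16] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS, 2022.

[17] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[19] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[20] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Appendix

### A.1 A Toy Example in Which the Downlink Hurts

**Proposition A.1.** *Let Assumptions 3.1–3.3 hold with isotropic noise, $f(x)=\lambda x^2/2$, $\lambda>0$ and $x_0\ne0$. There is a constant $\Gamma_0\in(40,42)$ such that the following holds for all sufficiently small $\gamma$. If $\alpha\lambda=\Gamma_0/\theta^2$, then $\mathbb Ex_t\to0$ for Algorithm 1, while $\mathbb Ex_t$ is unbounded for Algorithm 2.*

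*Proof.* The mean follows (2) without noise, and $\theta\to\infty$ as $\gamma\to0$. For Algorithm 1, apply the proof of the upper bound in Theorem 3.2(a) with $L=\lambda$ and $\mu=\lambda/\Gamma_0$. It gives convergence once $\theta^3\ge C\Gamma_0$.

For Algorithm 2, let $\Gamma(z)=-z/G(z)^2$. By (13), the imaginary part of $\Gamma(\mathrm iu^2)$ has the sign of $-\sin u$, and
$$\Gamma(\mathrm i\pi^2)=\tfrac12\pi^4\tanh^2(\pi/2)\in(40.9,41).$$
Take a short vertical segment centered at $\mathrm i\pi^2$ and move it slightly to the right. The imaginary part of $\Gamma$ still has opposite signs at its ends, and the real part stays in $(40,42)$. So there is a point $z_0$ with $\operatorname{Re}z_0>0$ at which $\Gamma_0:=\Gamma(z_0)$ is real and lies in $(40,42)$.

By (2), the generating function of the means satisfies
$$Q_\theta(\zeta)\sum_{t\ge0}\mathbb Ex_t\,\zeta^t=x_0,\qquad Q_\theta(\zeta)=1-\zeta+\alpha\lambda\zeta H_\theta(\zeta)^2.$$
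Lemma 3.3(ii) gives
$$\theta^2Q_\theta(e^{-z/\theta^2})\to z+\Gamma_0G(z)^2$$
locally uniformly on $\operatorname{Re}z>0$. The limit is not identically zero and vanishes at $z_0$. By Hurwitz's theorem, $Q_\theta$ has a zero in the open unit disc for all large $\theta$.

If the means were bounded, their generating function would converge at that zero. This would force $x_0=0$, a contradiction. ∎
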